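# Tight Minimax Regret for Adversarial Influence Maximization on Complete Directed Graphs with up to $n^{1-\delta}$ Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adversarial influence maximization game of Khim, Jog, and Loh in directed networks. In each of $T$ rounds, a player seeds $k$ of the $n$ vertices and sees the open edges leaving the influenced vertices. For fixed $\delta>0$, $k\le\min\{n/4,n^{1-\delta}\}$, and $T\ge\binom nk$, we show that the minimax pseudo-regret against oblivious adversaries on the complete directed graph is
$$\Theta_\delta\left(\frac{1}{k\,2^k}\sqrt{\binom nk T}\right).$$
The upper bound is information-theoretic and holds for every directed graph and every horizon. We give two further lower bounds. For fixed $k\ge2$, the known $O(\sqrt{nT})$ bound on scaled regret fails for every scaling factor above $1-(1-1/k)^k$. When seeds are chosen simultaneously and $k/n$ is a constant in $(1/4,1)$, the regret at long horizons exceeds the displayed rate by a factor exponential in $n$.

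## 1 Introduction

An advertiser who relies on word of mouth must decide which members of a network to approach first. Influence maximization formalizes this decision as the choice of $k$ seed vertices from which a cascade will spread as far as possible [7]. The classical theory assumes that the law of the cascade is known. Its online counterpart usually assumes that the law belongs to a parametric family and stays fixed from one campaign to the next [19].

Khim, Jog, and Loh [8] removed both assumptions by letting an adversary decide which edges transmit influence in each campaign. For a single seed in a directed graph, they showed that the minimax regret is $\Theta(\sqrt{nT})$, the rate of an ordinary $n$-armed bandit. For $k$ seeds, they obtained regret $O(k\sqrt{nT})$ against a $1-1/e$ fraction of the best seed set's reward, and they asked for lower bounds with several seeds.

Two questions follow. How much does it cost to compete with the best seed set itself? And does observing the cascade reduce that cost? Treating the $N=\binom nk$ seed sets as unrelated arms gives regret $O(\sqrt{NT})$ [1]. In the related Best-of-$K$ bandit game, Simchowitz, Jamieson, and Recht [16] used a hidden parity to obtain a lower bound of $2^{-O(k)}\sqrt{NT}$. These bounds differ by a factor exponential in $k$.

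Our main result closes this gap for directed influence maximization. For $k\le\min\{n/4,n^{1-\delta}\}$ and $T\ge N$, the minimax regret on the complete directed graph is $\sqrt{NT}/(k2^k)$, up to constants depending only on $\delta$. For larger $k$, up to order $n/\log n$, the same rate holds within a factor $O(\log^{3/2}k)$. Thus edge feedback improves on the unstructured rate by a factor of order $k2^k$, a gain that cannot be seen with one seed. The lower bound adapts the parity construction of [16]. The main work is to show that no adversary, on any directed graph, does substantially better.

We also give two constructions that mark the limits of these guarantees. The first shows that, for fixed $k\ge2$, the greedy factor $1-(1-1/k)^k$ is the largest one compatible with regret $O(\sqrt{nT})$, even with unlimited computation. The second shows that our formula fails at long horizons when a fixed fraction between $1/4$ and $1$ of the vertices is seeded simultaneously.

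Section 2 defines the game, Section 3 states the results, and Section 4 describes what remains open. Related work and all proofs appear in the appendices.

**Notation.** Throughout, $N=\binom nk$, and $\mathcal K_n$ is the complete directed graph on $n$ vertices. For a distribution $D$ and a function $h$, we write $D[h]$ for the expectation of $h$ under $D$.

## 2 Background and preliminaries

We first recall the directed game of [8] and then the notions of regret.

### 2.1 Adversarial repeated games

Let $G=(V,E)$ be a known directed graph on $n$ vertices. For a set $A\subseteq E$ of open edges and a set $B\subseteq V$, let $R(B)$ be the set of vertices reachable from $B$ along open edges. It includes $B$, and we suppress its dependence on $A$. The reward and the feedback of $B$ are
$$f(A,B)=\frac{|R(B)|}{n},\qquad \mathscr I(A,B)=\{(u,v)\in A: u\in R(B)\}.$$

Before play begins, an oblivious adversary chooses a possibly random sequence $A_1,\dots,A_T$. In round $t$, the player uses past feedback and private randomness to choose a set $S_t$ of $k$ vertices. The player then earns $f(A_t,S_t)$ and observes $\mathscr I(A_t,S_t)$.

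By default, the $k$ seeds are chosen simultaneously. Appendix D of [8] also permits a *sequential* player, who sees the feedback of each seed before choosing the next one in the same round. We indicate which lower bounds apply to this stronger player.

### 2.2 Minimax regret

For $0<\alpha\le1$, the minimax scaled pseudo-regret is
$$\mathcal V^\alpha_T(G,k)=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \max_{|S|=k}\ \mathbb E\sum_{t=1}^T\big(\alpha f(A_t,S)-f(A_t,S_t)\big).$$
We write $\mathcal V_T=\mathcal V_T^1$ for the unscaled version. The player has no computational restrictions.

## 3 Main results

We begin with matching bounds on the unscaled regret. We then turn to scaled regret and to large budgets.

### 3.1 Unscaled regret

#### 3.1.1 Upper bounds

**Theorem 1.** *Let $b\ge4$ be an integer, and suppose $n\ge10^6\,k^{1+14/b}\ln(2k)$. For every directed graph $G$ on $n$ vertices and every $T\ge1$,*
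$$\mathcal V_T(G,k)\le 706\,b^{3/2}\,\frac{\sqrt{NT}}{k\,2^k}.$$

**Remark 1.** The two factors in the denominator have different origins. The factor $2^{-k}$ is the size of the part of the reward that can be learned only by observing all $k$ seeds together. The factor $1/k$ comes from the transitivity of reachability. If a typical $k$-set reaches much more than a $1/k$ fraction of the graph, then some of its members reach one another, and a smaller set already reveals its whole cascade. We have not optimized the constants.

#### 3.1.2 Lower bounds

**Theorem 2.** *If $n\ge4k$, then for every $T\ge1$,*
$$\mathcal V_T(\mathcal K_n,k)\ge\frac{\min\{T,\sqrt{NT}\}}{128\,k\,2^k}.$$
*The bound also holds for sequential players.*

Together, the two theorems determine the minimax rate.

**Corollary 1.** *Suppose $n\ge4k$ and $T\ge N$. For every $\delta\in(0,1)$, there is a constant $C_\delta$ such that, whenever $k\le n^{1-\delta}$,*
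$$\frac1{128}\cdot\frac{\sqrt{NT}}{k\,2^k}\le\mathcal V_T(\mathcal K_n,k)\le C_\delta\,\frac{\sqrt{NT}}{k\,2^k}.$$
*If instead $n\ge Ck\ln(2k)$, for a suitable absolute constant $C$, the same holds with $C\ln^{3/2}(2k)$ in place of $C_\delta$. Both statements also hold for sequential players.*

### 3.2 Scaled regret

We next ask whether the factor $1-1/e$ in [8] can be increased while keeping the rate $\sqrt{nT}$. For $2\le j\le k$, define
$$a_{k,2}=1-\Big(1-\frac1k\Big)^k,\qquad a_{k,3}=1-\Big(1-\frac1{k-1}\Big)^k,\qquad a_{k,j}=1-2^{-k/\lfloor k/j\rfloor}\quad(j\ge4).$$

**Theorem 3.** *Let $2\le j\le k$ and $\alpha=a_{k,j}+\gamma\le1$, where $\gamma>0$. If $n\ge12k/\gamma$ and $T\le\frac\gamma2\big(\frac{n}{2k^2}\big)^j$, then*
$$\mathcal V_T^\alpha(\mathcal K_n,k)\ge\frac{\gamma T}{12}.$$
*The bound also holds for sequential players.*

**Remark 2.** For fixed $k$ and $\alpha>a_{k,j}$, a bound of the form $O(\sqrt{n^sT})$ therefore requires $s\ge j$. The greedy recursion in [8, Appendix D] produces the factor $a_{k,2}$ before rounding it down to $1-1/e$. Theorem 3 shows that no larger factor permits the rate $\sqrt{nT}$. Moreover, $a_{k,3}\to1-1/e$ as $k\to\infty$. Hence, for any $\alpha>1-1/e$ and any sufficiently large fixed $k$, the scaled regret is linear in $T$ for horizons up to order $n^3$.

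### 3.3 Large budgets

Some restriction on $k$ in Theorem 1 is necessary.

**Theorem 4.** *Suppose $n/4<k\le n-3\log_2(4n)$, and seeds are chosen simultaneously. Then*
$$\liminf_{T\to\infty}\frac{\mathcal V_T(\mathcal K_n,k)}{\sqrt T}\ge\frac{(4/3)^{(n-k)/2}}{40\,n^{3/2}}.$$

**Remark 3.** We have $4^{-k}N=(4/3)^{n-k}\,\mathbb P\{\mathrm{Bin}(n,1/4)=k\}$. If $k/n$ tends to a constant in $(1/4,1)$, this probability is exponentially small. The bound in Theorem 4 then exceeds $2^{-k}\sqrt N$ by a factor exponential in $n$.

## 4 Discussion

For $k\le\min\{n/4,n^{1-\delta}\}$ and $T\ge N$, we have determined the worst-case regret over directed graphs up to a constant depending on $\delta$. In this range, a hidden parity broadcast to about $n/(2k)$ vertices is as hard as any adversary.

Several questions remain. We do not determine the rate for budgets above order $n/\log n$. Theorem 4 suggests a transition at $k=n/4$, but we have no matching upper bound there. We also do not determine the exact power of $n$ in the scaled regret for general $\alpha$. Finally, the strategy in Theorem 1 is obtained by minimax duality, and an explicit strategy with the same guarantee would be of interest.

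## Appendix A. Related work

The closest earlier work is [16], where the player selects $k$ correlated bits and earns their maximum. When all selected bits are observed, the authors show that identifying the best set can require order $4^{-k}N\Delta^{-2}$ samples, where $\Delta$ is the reward gap. They observe that a parity test nearly attains this bound on their own instance, and they leave general matching upper bounds open.

The distribution in our Theorem 2 is theirs. We embed it in a graph and extend the argument to sequential players. Theorem 1 supplies a matching regret bound in the graph game against arbitrary oblivious adversaries. Its factor $1/k$ has no counterpart in their game, where the proof of Theorem 2 gives a lower bound of order $2^{-k}\sqrt{NT}$.

When only the reward is observed, Chen, Han, and Wang [5] obtain the rate $\sqrt{n^kT}$ for non-polynomial link functions, with constants depending on $k$ and on the link. Tajdini, Jain, and Jamieson [18] prove lower bounds for general submodular rewards under reward-only feedback. Guarantees against a $1-1/e$ fraction of the optimum appear in [12, 14, 17]. In particular, [14] attains $\widetilde O(\sqrt{knT})$ for a class that includes coverage functions.

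Our proofs use several established ideas. The reduction to Thompson sampling follows [4, 10, 15], and the exponent of the potential is tuned as in [9]. The moment bound in Lemma 1 is a resampling argument in the style of [6]. The truncation in Lemma 3 is a standard use of hypercontractivity, applied here to importance-weighted polynomials. The effect of limited independence on the probability of a union, which underlies Theorem 3, is studied in [3, 11].

## Appendix B. Proofs

This appendix sets out the two general reductions. Appendices C and D apply them.

### B.1 Upper bounds

Fix $0<\beta\le1/2$. Let $p$ be a distribution on $k$-sets. For each $S$ in its support, let $D_S$ be a distribution on open edge sets, and put $D=\sum_Sp(S)D_S$. Sums weighted by $p$ range over its support. Write $\Delta_Sh=D_S[h]-D[h]$, and define the Hellinger distance $H_S(B)\in[0,\sqrt2]$ by
$$H_S(B)^2=\sum_o\Big(\sqrt{D_S\{\mathscr I(A,B)=o\}}-\sqrt{D\{\mathscr I(A,B)=o\}}\Big)^2.$$
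Finally, set
$$\eta_S^2=\sum_{S'}p(S')H_S(S')^2,\qquad \Gamma=\sum_Sp(S)^{1-\beta}\eta_S^2,\qquad r=\sum_Sp(S)\,\Delta_Sf(\cdot,S).$$

**Proposition 1.** *If $r\le\Lambda\sqrt{\Gamma N^{1-\beta}}$ for every choice of $p$ and $(D_S)$, then $\mathcal V_T(G,k)\le\Lambda\sqrt{NT/\beta}$.*

*Proof.* Consider the finite zero-sum game in which the player chooses a deterministic strategy, and the adversary chooses a sequence $(A_t)$ together with a comparator $S_*$. The payoff is $\sum_t\big(f(A_t,S_*)-f(A_t,S_t)\big)$. By von Neumann's minimax theorem, it suffices to attain the stated bound in expectation against each known prior on $((A_t),S_*)$.

In round $t$, let $p$ be the posterior law of $S_*$, and let $D_S$ be the posterior law of $A_t$ given $S_*=S$. Draw $S_t$ from $p$ with fresh randomness. The conditional expected regret of this round is $r$.

The potential $\Phi(p)=\sum_Sp(S)^{1-\beta}$ lies in $[1,N^\beta]$. Suppose $S'$ is played. Let $x_o$ and $y_o$ be the probabilities of feedback $o$ under $D_S$ and $D$, respectively. After observing $o$, the posterior is $p'(S)=p(S)x_o/y_o$. The weighted AM–GM inequality gives $x^{1-\beta}y^\beta\le(1-2\beta)x+2\beta\sqrt{xy}$, so
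$$\mathbb E\big[p'(S)^{1-\beta}\mid S'\big]=p(S)^{1-\beta}\sum_ox_o^{1-\beta}y_o^\beta\le p(S)^{1-\beta}\big(1-\beta H_S(S')^2\big).$$
Thus $\Phi$ decreases by at least $\beta\Gamma$ in conditional expectation. Writing $r_t$ and $\Gamma_t$ for the values in round $t$, we obtain $\sum_t\mathbb E\Gamma_t\le N^\beta/\beta$. By Cauchy–Schwarz,
$$\sum_t\mathbb Er_t\le\Lambda\Big(N^{1-\beta}\,T\sum_t\mathbb E\Gamma_t\Big)^{1/2}\le\Lambda\sqrt{NT/\beta}.\qquad\blacksquare$$

### B.2 Lower bounds

Partition $V$ into a set $Z$ of $z\ge1$ *sinks* and a set of $m=n-z$ *candidates*. In each round, a *broadcast adversary* draws a fresh binary vector $x$ indexed by the candidates. It opens exactly the edges from $\{i:x_i=1\}$ to $Z$. Put $x_i=0$ for $i\in Z$. Seeding $i$ then reveals $x_i$ and nothing else. Every $k$-set $S$ satisfies
$$f(A,S)\le\frac kn+\frac zn\mathbf 1\{x_S\ne0\},\tag{1}$$
with equality when $S$ consists of candidates.

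We use the standard change-of-measure argument of [2] in the following form.

**Proposition 2.** *Let $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_M$ be probability measures, where $M\ge2$ and $\frac1M\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac18$. If $T_1,\dots,T_M$ are nonnegative random variables with sum at most $T$, then $\frac1M\sum_i\mathbb E_iT_i\le\frac34T$.*

*Proof.* Pinsker's inequality gives $\mathbb E_iT_i\le\mathbb E_0T_i+T\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_i)/2}$. By Jensen's inequality, the average of the right side is at most $T/M+T/4$. $\blacksquare$

## Appendix C. Additional upper bound proofs

We assume the hypothesis of Theorem 1 and verify the condition of Proposition 1 with $\beta=1/b$.

### C.1 Preliminaries

Fix $S$ with $p(S)>0$. We drop the subscript from $\Delta_S$, $H_S$, and $\eta_S$ when $S$ is fixed.

Call a function of $A$ *$B$-observable* if it is a function of $\mathscr I(A,B)$. Every $B$-observable function $h$ satisfies
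$$|\Delta h|\le H(B)\sqrt{2D[h^2]+2D_S[h^2]},\tag{2}$$
and, if $|h|\le1$, also
$$D_S[h^2]\le2D[h^2]+2H(B)^2.\tag{3}$$
The first inequality follows from Cauchy–Schwarz and $x-y=(\sqrt x-\sqrt y)(\sqrt x+\sqrt y)$. The second follows from $x\le2y+2(\sqrt x-\sqrt y)^2$.

For $B,J\subseteq S$ and $0\le\ell\le k$, define
$$\pi(B)=\sum_{S':\,S'\cap S=B}p(S'),\qquad q(J)=\sum_{S'\supseteq J}p(S'),\qquad W_\ell=W_\ell(S)=\sum_{\substack{J\subseteq S\\|J|=k-\ell}}\frac1{q(J)}.$$
Note that $q(J)=\sum_{B\supseteq J}\pi(B)\ge p(S)>0$. If $J\subseteq B$, the feedback of $B$ determines that of $J$, so $H(J)\le H(B)$ by data processing. Consequently,
$$\sum_{B\subseteq S}\pi(B)H(B)^2\le\eta^2,\qquad H(J)^2\le\frac{\eta^2}{q(J)}.\tag{4}$$

### C.2 Reachability

Call $i\in B$ *dominated in $B$* if $i\in R(B\setminus\{i\})$. Let $d(B)$ be the number of such vertices, and put $\sigma(B)=|R(B)\setminus B|/n$. Both quantities are $B$-observable, and $d$ is monotone under inclusion.

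**Lemma 1.** *Fix any set of open edges.*

*(a) If $J\subseteq B\subseteq R(J)$, then $d(B)\le d(J)+2|B\setminus J|$.*

*(b) Let $J$ be a uniformly random $j$-subset of $V$, where $j\ge1$. For all integers $a\ge0$ and $m\ge1$,*
$$\mathbb E\big[\sigma(J)^m\,\mathbf 1\{d(J)\le a\}\big]\le\Big(\frac{a+3m}{j}\Big)^m.$$

*Proof.* (a) Suppose $i\in J$ is dominated in $B$ but not in $J$. Then some $v\in B\setminus J$ reaches $i$. At least one vertex of $J$ reaches $v$. Any such vertex also reaches $i$, and so equals $i$. Hence $v$ determines $i$, and there are at most $|B\setminus J|$ such vertices $i$. The vertices of $B\setminus J$ themselves contribute at most $|B\setminus J|$ more to $d(B)$.

(b) Put $X=|R(J)\setminus J|$. If $j+m>n$, then $\sigma(J)\le m/n\le m/j$ and the claim follows. Otherwise, draw a uniform $m$-subset $I$ of $V\setminus J$, and let $\mathcal E$ be the event that $d(J)\le a$ and $I\subseteq R(J)$. Conditioning on $J$ gives
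$$\mathbb P(\mathcal E)\ge\mathbb E\Big[\Big(\frac{(X-m)_+}{n}\Big)^m\mathbf 1\{d(J)\le a\}\Big].$$
On $\mathcal E$, part (a) shows that $B=J\cup I$ has at most $a+2m$ dominated vertices, and every vertex of $I$ is one of them. Given $B$, the set $I$ is a uniform $m$-subset of its $j+m$ vertices. Hence $\mathbb P(\mathcal E)\le((a+2m)/j)^m$. Since $\sigma(J)\le(X-m)_+/n+m/j$, Minkowski's inequality completes the proof. $\blacksquare$

The next lemma separates two cases. If $B$ has many dominated vertices, a smaller set reveals its feedback. If it has few, Lemma 1 will control its reach on average.

**Lemma 2.** *Let $1\le L\le k/2$ be an integer, and let $B\subseteq S$ satisfy $|B|\ge k-L$. Put $u(J)=\sigma(J)^2\,\mathbf 1\{d(J)\le2L\}$, and let $U(B)$ be the average of $D[u(J)]$ over the $(k-L)$-subsets $J$ of $B$. If $h$ is $B$-observable and $|h|\le\sigma(B)$, then*
$$|\Delta h|\le5H(B)\sqrt{U(B)}+8\eta\sqrt{W_L}.$$

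*Proof.* Throughout, $J$ ranges over the $(k-L)$-subsets of $B$. Put $\zeta^2=\sum_JH(J)^2$. By (4), $\zeta\le\eta\sqrt{W_L}$.

First consider the event $d(B)>2L$. Deleting a dominated vertex preserves the reach, and by Lemma 1(a) it lowers $d$ by at most two. We can therefore make $|B|-(k-L)\le L$ such deletions, obtaining some $J$ with $R(J)=R(B)$. Let $\mathcal E_J$ be the event that $d(B)>2L$ and that $J$ is the first subset, in a fixed order, with $R(J)=R(B)$.

The function $h\mathbf 1_{\mathcal E_J}$ is $J$-observable. Indeed, the feedback of $J$ shows whether $B\subseteq R(J)$. If not, the function vanishes. If so, the feedback of $J$ equals that of $B$, which determines the function. The events $\mathcal E_J$ are disjoint, so (2) and Cauchy–Schwarz give
$$\sum_J|\Delta(h\mathbf 1_{\mathcal E_J})|\le\sum_JH(J)\sqrt{2D(\mathcal E_J)+2D_S(\mathcal E_J)}\le2\zeta.$$

It remains to treat $h_0=h\,\mathbf 1\{d(B)\le2L\}$. Each vertex of $B$ belongs to at least half of the sets $J$. Thus each vertex of $R(B)\setminus B$ belongs to $R(J)\setminus J$ for at least half of them, and $\sigma(B)\le2\operatorname{avg}_J\sigma(J)$. Jensen's inequality and the monotonicity of $d$ give $h_0^2\le4\operatorname{avg}_Ju(J)$. Applying (3) to each $\sqrt{u(J)}$, we obtain
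$$D[h_0^2]\le4U(B),\qquad D_S[h_0^2]\le8U(B)+8\zeta^2.$$
By (2) and $H(B)\le\sqrt2$,
$$|\Delta h_0|\le H(B)\sqrt{24U(B)+16\zeta^2}\le5H(B)\sqrt{U(B)}+6\zeta.$$
Adding the two contributions proves the lemma. $\blacksquare$

### C.3 Decomposing the reward

For $v\notin S$, define $\xi^v\in\{-1,1\}^S$ by setting $\xi^v_i=-1$ exactly when $v\in R(\{i\})$. To each $g:\{-1,1\}^S\to\mathbb R$, associate the following function of the open edges:
$$\bar g=\frac1n\sum_{v\notin S}\big(g(\xi^v)-g(1,\dots,1)\big).$$
The map $g\mapsto\bar g$ is linear. If $g$ depends only on the coordinates in $B$, then $\bar g$ is $B$-observable, and only vertices of $R(B)\setminus B$ contribute to the sum. Together with (2), this gives
$$|\bar g|\le2\|g\|_\infty\,\sigma(B),\qquad|\Delta\bar g|\le4\|g\|_\infty H(B).\tag{5}$$

Let $\chi_J(\xi)=\prod_{i\in J}\xi_i$. Since $2^{-k}\sum_{J\subseteq S}\chi_J$ is the indicator of $(1,\dots,1)$,
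$$f(\cdot,S)=\frac kn-2^{-k}\sum_{J\subseteq S}\bar\chi_J.\tag{6}$$
Bounding these terms one at a time loses too much when $k$ is large. We instead group them by the subset $B$ of $S$ that the player seeds.

For $0\le\ell\le k$ and $B\subseteq S$, put
$$g_{\ell,B}=\sum_{\substack{J\subseteq B\\|J|=k-\ell}}\frac{\chi_J}{q(J)},\qquad c_{\ell,B}=\|g_{\ell,B}\|_2.$$
Norms refer to the uniform measure on the cube, and both quantities vanish if $|B|<k-\ell$. We have $c_{\ell,B}^2=\sum_Jq(J)^{-2}$ and $c_{\ell,B}\le\sum_Jq(J)^{-1}$, with the sums over the same sets $J$. Since $\sum_{B\supseteq J}\pi(B)=q(J)$,
$$\sum_B\pi(B)g_{\ell,B}=\sum_{\substack{J\subseteq S\\|J|=k-\ell}}\chi_J,\qquad\sum_B\pi(B)c_{\ell,B}^2=W_\ell,\qquad\sum_B\pi(B)c_{\ell,B}\le k^\ell.\tag{7}$$

**Lemma 3.** *Let $\kappa=90\ln(2k)$. There are functions $h_{\ell,B}$, each depending only on the coordinates in $B$, and a function $\varphi$, such that*
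$$\sum_{J\subseteq S}\chi_J=\sum_{\ell=0}^k\sum_B\pi(B)h_{\ell,B}+\varphi,\qquad\|h_{\ell,B}\|_\infty\le\kappa^{\ell/2}c_{\ell,B},\qquad\|\varphi\|_2\le\frac1k.$$

*Proof.* We use Bonami's inequality [13, Theorem 9.21]: a real polynomial $P$ of degree at most $\ell$ on the uniform cube satisfies $\|P\|_s\le(s-1)^{\ell/2}\|P\|_2$ for every $s\ge2$.

Write $g=g_{\ell,B}$ and $c=c_{\ell,B}$, and set $h_{\ell,B}=g\,\mathbf 1\{|g|\le\kappa^{\ell/2}c\}$. If $c=0$ or $\ell=0$, then $|g|$ is constant and $h_{\ell,B}=g$.

Otherwise, note that $g\chi_B$ has the same absolute value as $g$ and has degree $|B|-(k-\ell)\le\ell$. Take $s=12\ln(2k)$, so that $\kappa\ge e^2s$. Then
$$\|g-h_{\ell,B}\|_2^2\le\frac{\|g\|_s^s}{(\kappa^{\ell/2}c)^{s-2}}\le c^2\big(se^{2-s}\big)^\ell\le c^2(2k)^{-6\ell}.$$
The last step uses $e^2s\le e^{s/2}$, which holds for $s\ge12\ln2$.

Let $\varphi=\sum_{\ell,B}\pi(B)(g_{\ell,B}-h_{\ell,B})$. By (7), the claimed identity holds, and $\|\varphi\|_2\le\sum_{\ell\ge1}k^\ell(2k)^{-3\ell}\le1/k$. $\blacksquare$

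### C.4 Averaging over seed sets

We now let $S$ vary. Define positive $\tau$ and nonnegative $Q$ by
$$\tau^2=(2k)^{3\beta}\Big(\frac{2k}n\Big)^{1-2\beta},\qquad Q^2=\Gamma N^{1-\beta}.$$
The hypothesis of Theorem 1 gives $2k/n\le(5000\,\kappa\,k^{14\beta})^{-1}$. Since $\beta\le1/4$ and $\kappa\le90k$,
$$\kappa\tau^2\le5000^{-1/2}\kappa^{2\beta}(2k)^{3\beta}k^{-7\beta}\le2^{3/4}\sqrt{90/5000}\;k^{-2\beta}\le\tfrac14k^{-2\beta}.$$
Therefore
$$\tau\le\sqrt\kappa\,\tau\le\tfrac12k^{-\beta}.\tag{8}$$

**Lemma 4.** *Let $0\le\ell\le k$ and $y>0$. Suppose nonnegative numbers $Y_S$, indexed by all $k$-sets, satisfy $\frac1N\sum_SY_S^b\le(2k)^\ell y^{2b}$. Then*
$$\sum_Sp(S)\,\eta_S\sqrt{W_\ell(S)\,Y_S}\le y\,\tau^\ell Q.$$
*In particular, this holds with $Y_S=y=1$.*

*Proof.* Put $\omega_S=p(S)W_\ell(S)$ on the support of $p$. Since $q(J)\ge p(S)$ for $J\subseteq S$, we have $\omega_S\le k^\ell$. Exchanging the order of summation gives
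$$\sum_S\omega_S=\#\{J:|J|=k-\ell,\ q(J)>0\}\le\binom n{k-\ell}\le N\Big(\frac{2k}n\Big)^\ell.$$
By Cauchy–Schwarz, the square of the sum in the lemma is at most $\Gamma\sum_S\omega_Sp(S)^\beta Y_S$. By Hölder's inequality,
$$\sum_S\omega_Sp(S)^\beta Y_S\le\Big(\sum_S\omega_Sp(S)\Big)^{\beta}\Big(\sum_S\omega_SY_S^b\Big)^{\beta}\Big(\sum_S\omega_S\Big)^{1-2\beta}.$$
The three sums on the right are at most $k^\ell$, $k^\ell N(2k)^\ell y^{2b}$, and $N(2k/n)^\ell$. Hence the right side is at most $y^2\tau^{2\ell}N^{1-\beta}$. $\blacksquare$

### C.5 Proof of Theorem 1

Apply Lemma 3 to each $S$ in the support of $p$, writing $\varphi_S$ for the remainder. Put $X_\ell(S)=\sum_B\pi(B)|\Delta_S\bar h_{\ell,B}|$. By (6),
$$2^kr\le\sum_Sp(S)|\Delta_S\bar\varphi_S|+\sum_{\ell=0}^k\sum_Sp(S)X_\ell(S).\tag{9}$$

Expand $\varphi_S=\sum_J\hat\varphi_S(J)\chi_J$. By (5), Cauchy–Schwarz, Parseval's identity, and (4),
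$$|\Delta_S\bar\varphi_S|\le4\sum_J|\hat\varphi_S(J)|\,H_S(J)\le\frac4k\,\eta_S\sum_{\ell=0}^k\sqrt{W_\ell(S)}.$$
Lemma 4 and (8) therefore bound the first sum in (9) by $8Q/k$.

Now fix $\ell$ and put $L=b(\ell+1)$. We claim that
$$\sum_Sp(S)X_\ell(S)\le\frac{176L}{k}\,2^{-\ell}Q.\tag{10}$$

*Case 1: $L>k/2$.* By (5), Cauchy–Schwarz, (4), and (7),
$$X_\ell(S)\le4\kappa^{\ell/2}\sum_B\pi(B)c_{\ell,B}H_S(B)\le4\kappa^{\ell/2}\eta_S\sqrt{W_\ell(S)}.$$
Lemma 4 and (8) bound the left side of (10) by $4\cdot2^{-\ell}Q$, which is at most $(8L/k)2^{-\ell}Q$.

*Case 2: $L\le k/2$.* With $u$ and $U$ as in Lemma 2, let
$$Y_S=\max\{U(B):B\subseteq S,\ |B|\ge k-\ell\}.$$
This is defined for every $k$-set $S$, since $U$ involves only the common distribution $D$. By (5), Lemma 2 applies to $\bar h_{\ell,B}/(2\kappa^{\ell/2}c_{\ell,B})$ whenever $|B|\ge k-\ell$. Summing over $B$ and using Cauchy–Schwarz, (4), and (7), we obtain
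$$X_\ell(S)\le10\,\kappa^{\ell/2}\eta_S\sqrt{W_\ell(S)Y_S}+16\,\kappa^{\ell/2}k^\ell\,\eta_S\sqrt{W_L(S)}.\tag{11}$$

Let $B$ be a uniformly random subset of $V$ of any fixed size between $k-\ell$ and $k$. A uniform $(k-L)$-subset $J$ of $B$ is then uniform among the $(k-L)$-subsets of $V$. Jensen's inequality and Lemma 1(b), with $a=2L$ and $m=2b$, give
$$\mathbb E_B\,U(B)^b\le D\big[\mathbb E_J\,u(J)^b\big]\le\Big(\frac{2L+6b}{k-L}\Big)^{2b}\le\Big(\frac{16L}k\Big)^{2b}.$$
The maximum defining $Y_S$ ranges over at most $(k+1)^\ell\le(2k)^\ell$ sets. Bounding $Y_S^b$ by the sum of $U(B)^b$ over these sets shows that Lemma 4 applies with $y=16L/k$.

By (8), the first term of (11) thus contributes at most $160(L/k)2^{-\ell}Q$ to the left side of (10). By Lemma 4 at level $L$, the second contributes at most
$$16\,k^\ell(\sqrt\kappa\,\tau)^LQ\le16\,k^\ell\,2^{-L}k^{-(\ell+1)}Q\le\frac{16}k\,2^{-\ell}Q.$$
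This proves (10).

Since $\sum_{\ell\ge0}(\ell+1)2^{-\ell}=4$, inequality (9) yields $2^kr\le(704b+8)Q/k\le706\,bQ/k$. Proposition 1, with $\Lambda=706b/(k2^k)$, completes the proof. $\blacksquare$

### C.6 Proof of Corollary 1

The lower bound is Theorem 2. If $k\le n^{1-\delta}$, take $b=\lceil14/\delta\rceil$. Then $k^{1+14/b}\le n^{1-\delta^2}$, so Theorem 1 applies for all $n\ge n_0(\delta)$. For smaller $n$, the factor $k2^k$ is bounded in terms of $\delta$, and the $N$-armed bandit bound $O(\sqrt{NT})$ of [1] suffices.

For the second statement, take $b=\max\{4,\lceil\ln k\rceil\}$, so that $k^{14/b}\le e^{14}$. Finally, a sequential player can follow any simultaneous strategy. $\blacksquare$

## Appendix D. Additional lower bound proofs

In the first two proofs, we bound the regret averaged over a family of adversaries. It therefore suffices to consider deterministic players, which we allow to be sequential.

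### D.1 Proof of Theorem 2

Use broadcast adversaries with $z=\lfloor n/(2k)\rfloor\ge n/(4k)$ sinks. Then $m\ge2k$, and the number $M=\binom mk\ge2$ of candidate $k$-sets satisfies
$$\frac MN=\prod_{i=0}^{k-1}\Big(1-\frac z{n-i}\Big)\ge1-\frac{kz}{n-k}\ge\frac13.$$
Put $\varepsilon=\frac14\min\{1,\sqrt{M/T}\}$. Under $\mathbb P_0$, the vector $x$ is uniform. For each candidate $k$-set $S$, let $\mathbb P_S$ give $x$ the density
$$1-\varepsilon(-1)^{\sum_{i\in S}x_i}\tag{12}$$
with respect to the uniform measure. Any set of candidate coordinates that does not contain $S$ remains uniform, while $\mathbb P_S\{x_S=0\}=(1-\varepsilon)2^{-k}$. We use the same symbols for the laws of the player's transcript.

Given the past, the likelihood ratio of one round's observations is $1$ if $S_t\ne S$, and equals (12) if $S_t=S$. Under $\mathbb P_0$ and given $S_t=S$, the parity in (12) is uniform, because the last seed is chosen before its bit is seen. Such a round contributes $-\frac12\ln(1-\varepsilon^2)\le\varepsilon^2$ to the divergence. By the chain rule,
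$$\frac1M\sum_S\mathrm{KL}(\mathbb P_0\|\mathbb P_S)\le\frac{\varepsilon^2}M\sum_S\mathbb E_0\,\#\{t:S_t=S\}\le\frac{\varepsilon^2T}M\le\frac1{16}.$$

Let $S_t^0$ be the set that the player would select in round $t$ if every bit observed in that round were zero. This set is determined by the earlier rounds. The player seeds a vertex with bit one if and only if $x_{S_t^0}\ne0$. By (1), the conditional expected regret against $S$ under $\mathbb P_S$ is always nonnegative, and it is at least $\varepsilon2^{-k}z/n$ when $S_t^0\ne S$.

Apply Proposition 2 to the counts $\#\{t:S_t^0=S\}$. The regret, averaged over $S$, is at least
$$\frac T4\cdot\frac{\varepsilon z}{2^kn}\ge\frac{\min\{T,\sqrt{MT}\}}{64\,k\,2^k}\ge\frac{\min\{T,\sqrt{NT}\}}{128\,k\,2^k}.\qquad\blacksquare$$

### D.2 Proof of Theorem 3

We first construct a $(j-1)$-wise independent distribution $\nu$ on $\{0,1\}^k$ that never produces the zero vector. Its coordinates have a common mean $\theta$ satisfying $1-(1-\theta)^k=a_{k,j}$.

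- For $j=2$, take $\theta=1/k$ and choose a uniformly random standard basis vector.
- For $j=3$, take $\theta=1/(k-1)$. Choose the all-ones vector with probability $\theta^2$, and a uniformly random standard basis vector otherwise. Each coordinate has mean $\theta^2+(1-\theta^2)/k=\theta$, and each product of two coordinates has mean $\theta^2$.
- For $j\ge4$, fix $j$ disjoint groups of $\lfloor k/j\rfloor$ coordinates, and choose $\theta$ with $(1-\theta)^{\lfloor k/j\rfloor}=1/2$. Condition independent Bernoulli$(\theta)$ bits on the event that an odd number of groups are nonzero. Any $j-1$ coordinates miss some group, whose indicator is an independent fair bit. The conditioning therefore leaves their joint law unchanged.

Use broadcast adversaries with $z=\lfloor n/2\rfloor\ge n/3$. Under $\mathbb P_0$, the candidate bits are independent Bernoulli$(\theta)$. Under $\mathbb P_S$, the bits in the candidate $k$-set $S$ instead have law $\nu$, independently of the rest. The set $S$ then earns $(k+z)/n$ in every round.

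Let $\mathcal E_S$ be the event that $|S_t\cap S|\ge j$ for some $t$. Every transcript outside $\mathcal E_S$ has the same probability under $\mathbb P_S$ and $\mathbb P_0$. In particular, $\mathbb P_S(\mathcal E_S)=\mathbb P_0(\mathcal E_S)$. A union bound gives
$$\operatorname{avg}_S\mathbb P_0(\mathcal E_S)\le T\binom kj\Big(\frac km\Big)^j\le T\Big(\frac{2k^2}n\Big)^j\le\frac\gamma2.$$

Let $X$ count the rounds in which some seed has bit one. We have $\mathbb E_0X\le a_{k,j}T$, so $\operatorname{avg}_S\mathbb E_SX\le(a_{k,j}+\gamma/2)T$. By (1), the average scaled regret is at least
$$T\Big(\frac zn\cdot\frac\gamma2-\frac kn\Big)\ge T\Big(\frac\gamma6-\frac\gamma{12}\Big)=\frac{\gamma T}{12}.\qquad\blacksquare$$

### D.3 Proof of Theorem 4

The adversary forces the player to spend part of the budget on known vertices, and hides a shorter parity among the others.

Put $j=\lfloor(n-k)/3\rfloor$. The hypotheses give $j<k$ and $2^j\ge2n$. Choose one sink $w$, a set $F$ of $k-j$ other vertices, and $m=n-k+j-1$ candidates. Let $M=\binom mj$, assume $T\ge M$, and put $\varepsilon=\frac14\sqrt{M/T}$.

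In each round, the adversary tosses a fair coin. On tails, it opens only the edge from a uniformly random vertex of $F$ to $w$. On heads, it broadcasts a vector $x$ from the candidates to $w$. Under $\mathbb P_0$, this vector is uniform. Under $\mathbb P_J$, for a candidate $j$-set $J$, it has density (12) with $J$ in place of $S$.

Call a seed set *regular* if it is the union of $F$ and $j$ candidates. Under $\mathbb P_0$, every regular set has mean reward
$$r_0=\frac kn+\frac{2-2^{-j}}{2n}.$$
An irregular set either contains $w$ and earns $k/n$, or omits a vertex of $F$. Under each of our adversaries, its mean reward is therefore at most
$$\frac kn+\frac{2-1/n}{2n}\le r_0-\frac1{4n^2}.$$
Under $\mathbb P_J$, the set $F\cup J$ has mean reward $r_0+\varepsilon2^{-j}/(2n)$, and every other set has mean reward at most $r_0$.

Fix a possibly randomized player, and let $T_{\mathrm{irr}}$ count its irregular plays. If $\mathbb E_0T_{\mathrm{irr}}\ge T/M$, its regret under $\mathbb P_0$ is at least $T/(4n^2M)$.

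Suppose instead that $\mathbb E_0T_{\mathrm{irr}}<T/M$. A round contributes to $\mathrm{KL}(\mathbb P_0\|\mathbb P_J)$ only if the played set is irregular or equals $F\cup J$. By data processing, it then contributes at most $\varepsilon^2$. The divergence averaged over $J$ is thus at most $2\varepsilon^2T/M=1/8$. Applying Proposition 2 to the counts $\#\{t:S_t=F\cup J\}$ shows that, for some $J$, the regret is at least
$$\frac T4\cdot\frac{\varepsilon2^{-j}}{2n}=\frac{2^{-j}\sqrt{MT}}{32n}.$$
For large $T$, this is the smaller of the two lower bounds, so it applies to every player.

Finally, $m\in\{4j-1,4j,4j+1\}$, so $j$ is a mode of $\mathrm{Bin}(m,1/4)$. Hence
$$4^{-j}M=(4/3)^{m-j}\,\mathbb P\{\mathrm{Bin}(m,1/4)=j\}\ge\frac{(4/3)^{n-k-1}}{n}.$$
Since $32\sqrt{4/3}<40$, the theorem follows. $\blacksquare$
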